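# Asymptotic behavior of $\ell_p$-based Laplacian regularization when the density may vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ points drawn from a density $\mu$ on $\mathbb R^d$ and finitely many labels, consider interpolating the labels by minimizing the $p$-energy of a geometric graph with bandwidth $h$. El Alaoui, Cheng, Ramdas, Wainwright and Jordan derived a limiting variational problem for smooth $\mu$. Slepčev and Thorpe proved that the minimizers converge when $\mu$ is bounded away from zero. We remove this lower bound and allow an arbitrary zero set. There is then a finite family of limits, and the bandwidth selects among them.

Let $k$ be the largest even integer with $2k+1<p$. For $p>d\ge2$ and a compactly supported kernel, we prove that the estimate converges to the solution of the predicted problem for every smooth density if and only if
$$Nh^p\to0\qquad\text{and}\qquad Nh^{d}(h\log N)^k\to\infty .$$
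Such bandwidths exist exactly when $p\ge d+k$. The relevant threshold for $p$ is therefore close to $2d$, and the recommended choice $p=d+1$ qualifies only for $d\le4$. A heavy-tailed kernel restores the whole range $p>d$. Our convergence results need $p/2$ derivatives of $\mu$, and we show that this number is sharp for $p>d$.

## 1 Introduction

Semi-supervised learning uses a large unlabeled sample to extend a few labels. Its usual justification is the cluster assumption: the target function changes mainly where the data are scarce. A theory of such methods should therefore say what happens where the density is small or zero.

Consider a graph with weights $w_{xx'}$, in which the vertices $o_1,\dots,o_n$ carry labels $y_1,\dots,y_n$. The $p$-Laplacian estimate $\hat f_N$ solves
$$\min_f\ J_p(f):=\sum_{x,x'}w_{xx'}^p\,|f(x)-f(x')|^p\quad\text{subject to } f(o_i)=y_i,\ \ 1\le i\le n. \tag{1}$$
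El Alaoui et al. [EA] studied this problem on a geometric random graph. Their main theorem concerns a fixed $C^1$ function $f$, an even integer $p$ and a bounded density $\mu$. It states that the rescaled value of $J_p(f)$ tends to a multiple of $\int|\nabla f|^p\mu^2$ if first $N\to\infty$ and then $h\to0$. This led them to the problem
$$\inf_{g\in C^1}\int|\nabla g|^p\mu^2\,dx\quad\text{subject to } g(o_i)=y_i,\ \ 1\le i\le n, \tag{2}$$
and to the recommendation $p=d+1$.

Convergence at a fixed function does not imply convergence of minimizers. Slepčev and Thorpe [ST] proved the latter when $Nh^p\to0$ and $h$ is above the connectivity scale, and showed that the labels are lost when $Nh^p\to\infty$. They assume that $\mu$ is continuous and bounded below on a bounded Lipschitz domain. The model of [EA] has no such lower bound. Without it the graph may be dense in one region and below the percolation threshold in another, and it is unclear whether (2) is the right limit.

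**Our contributions.** We treat densities with $p/2$ derivatives, with no condition on their zeros.

- For every real $p>1$ we prove variational convergence in the joint limit of $N$ and $h$ (Theorem 3.1), and for $p>d$ convergence of the estimate (Theorem 3.2). The limit is one of finitely many problems, which differ in the zeros of $\mu$ across which functions may jump.
- We determine exactly which bandwidths, and which exponents, yield problem (2) for all smooth densities (Theorem 4.1 and Corollary 4.2). We also give a kernel for which every $p>d$ works.
- We show that with fewer than $p/2$ derivatives, problem (2) can fail to be the limit for every bandwidth (Theorem 5.1).

For $d\ge2$, the consistency theorem of [ST] is contained in the case of Theorem 3.2 in which $\mu$ is bounded below.

## 2 Generative model

Throughout, $d\ge2$ and $p>1$. Let $\Omega\subset\mathbb R^d$ be open with locally Lipschitz boundary, for instance a cube or $\mathbb R^d$. Let $\mu$ be a bounded probability density that vanishes outside $\Omega$.

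For $\alpha>0$, a function is of class $C^\alpha$ if its derivatives of order $\lceil\alpha\rceil-1$ are locally Hölder with exponent $\alpha-\lceil\alpha\rceil+1$. Except in Section 5, we assume that
$$c\,\psi\le\mu\le C\,\psi\ \text{ on }\Omega\quad\text{for some }\psi\in C^{p/2}(\mathbb R^d)\text{ and }c,C>0. \tag{3}$$
This covers every smooth density on the closed cube, Gaussian mixtures, and every measurable density bounded between two positive constants.

The vertices are i.i.d. samples $X_1,\dots,X_N$ from $\mu$, together with fixed distinct points $o_1,\dots,o_n\in\{\mu>0\}$. The weights are $w_{xx'}=\varphi(|x-x'|/h)$, where $h=h_N\to0$. The kernel $\varphi\ge0$ is bounded and nonincreasing, and
$$C_p:=\int\varphi(|z|)^p\,|z_1|^p\,dz\in(0,\infty).$$
This is the constant of [ST]; the expression in [EA] agrees with it only for $p=2$. Summing over ordered pairs in (1), we put
$$E_N(f):=\frac{J_p(f)}{N^2h^{d+p}},\qquad I_p(f):=C_p\int_{\{\mu>0\}}|\nabla f|^p\mu^2\,dx .$$
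We call $\varphi$ *heavy-tailed* if $\varphi(t)^p\ge t^{-d-p-o(1)}$ as $t\to\infty$. An example with $C_p<\infty$ is
$$\varphi(t)=\frac{(1+t)^{-1-d/p}}{\log(e+t)}. \tag{4}$$

**Order of vanishing.** Let $s=\lceil p/2\rceil-1$. Define $\operatorname{ord}(x)$ as the least $j\le s$ with $\nabla^j\psi(x)\ne0$, and as $\infty$ if there is none. Finite orders in $\Omega$ are even, because $\psi\ge0$ there. Let
$$k=k(p):=\text{the largest even integer with }2k+1<p .$$
Thus $k=0$ for $p\le5$, $k=2$ for $5<p\le9$, and so on. For $m=0,2,\dots,k$ set
$$D_m:=\{x\in\Omega:\operatorname{ord}(x)\le m\},\qquad V_m:=\{f\in L^\infty\cap W^{1,1}_{\rm loc}(D_m):I_p(f)<\infty\}.$$
The sets $D_m$ are open, and they differ from $D_0=\{\mu>0\}$ by Lebesgue null sets (Lemma A.1). Hence $V_0\supset V_2\supset\dots\supset V_k$. A function in $V_m$ cannot jump across zeros of order at most $m$, but it may jump across deeper ones.

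**Degree asymptotics.** At distance $h\log N$ from a zero of order $m$, the expected degree is at most of order
$$\Lambda_m:=Nh^d(h\log N)^m .$$
The distance $h\log N$ matters because components in a subcritical region have diameter at most of that order. If $\Lambda_m\to\infty$ with $m\ge2$, then $Nh^d\ge N^{m/(d+m)-o(1)}$.

## 3 Variational problems and related PDE

A sequence of functions $f_N$ on the vertices, possibly indexed by a subsequence, is *bounded* if $\sup_N(\max|f_N|+E_N(f_N))<\infty$. We write $f_N\to f$ if
$$\frac1N\sum_{i=1}^N|f_N(X_i)-g(X_i)|\to\int|f-g|\,\mu\,dx\quad\text{for all bounded continuous }g\text{ on }D_0 .$$
This is a version of the $TL^1$ convergence of [GS], and it determines $f$ almost everywhere on $D_0$.

**Theorem 3.1.** *Assume (3), let $m\in\{0,2,\dots,k\}$, and suppose that one of the following holds:*

- **(A)** *$\Lambda_m\to\infty$ and $D_m=D_k$;*
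- **(B)** *$m<k$, $\Lambda_m\to\infty$, $\Lambda_{m+2}\to0$, and $\varphi$ has compact support;*
- **(C)** *$m=k$, $\varphi$ is heavy-tailed, and $Nh^d\ge N^\gamma$ for some $\gamma>0$.*

*Then $E_N$ $\Gamma$-converges in probability to $I_p$ with domain $V_m$, in the following sense.*

*(i) Every subsequence of the integers has a further subsequence along which, almost surely, every bounded sequence has a convergent subsequence, and every bounded sequence with $f_N\to f$ satisfies*
$$f\in V_m,\qquad I_p(f)\le\liminf E_N(f_N).$$

*(ii) For every $f\in V_m$ there are $f_N$ with $\frac1N\sum_i|f_N(X_i)-f(X_i)|\to0$ and $E_N(f_N)\to I_p(f)$ in probability.*

*Moreover:*

*(iii) $C_c^\infty(\mathbb R^d)$ is dense in $V_k$ for the norm $\|f\|:=\|f\|_{L^1(\mu)}+I_p(f)^{1/p}$.*

The proof is in Appendix A. The main difficulty is to show that limits do not jump across a zero of order $m$. The hypothesis $\Lambda_m\to\infty$ allows the graph to be subcritical in a layer many edges wide around such zeros. We show that a fraction $N^{-o(1)}$ of the straight tubes through this layer are nevertheless connected. This loss is smaller than the polynomial gain provided by $2m+1<p$.

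Now let $p>d$, so that functions in $V_0$ are continuous on $D_0$. Consider the problem
$$\min_{f\in V_m}I_p(f)\quad\text{subject to } f(o_i)=y_i,\ \ 1\le i\le n. \tag{5}$$
Let $D_m^O$ be the union of the components of $D_m$ that contain a labeled point. Since the graph may be disconnected, we let $\hat f_N$ be any solution of (1) with values in $[\min y_i,\max y_i]$.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $p>d$ and $Nh^p\to0$. Then (5) has a solution $f_m^\star$, which is unique on $D^O_m$. In probability, $E_N(\hat f_N)\to I_p(f_m^\star)$ and*
$$\frac1N\sum_{i:\,X_i\in D_m^O}|\hat f_N(X_i)-f^\star_m(X_i)|\to0. \tag{6}$$
*If also $Nh^d/\log N\to\infty$, the convergence is uniform over the vertices in any compact subset of $D_0\cap D_m^O$, and in cases (A) and (C) it holds almost surely.*

The proof is in Appendix B. Taking variations in (5) shows that $f_m^\star$ is a weak solution of
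$$\operatorname{div}\big(\mu^2|\nabla f|^{p-2}\nabla f\big)=0\quad\text{in }D_m\setminus\{o_1,\dots,o_n\},$$
with the natural no-flux condition on $\partial D_m$. This is the equation of [EA], but its domain depends on the bandwidth.

By Theorem 3.1(iii) and Morrey's inequality, problem (5) with $m=k$ is the closure of problem (2). In particular their values agree, up to the factor $C_p$. We therefore call $f_k^\star$ the solution of (2).

## 4 Insights and predictions

### 4.1 The limit depends on the bandwidth

Let $\varphi$ have compact support, and let $h=N^{-a}$ with $0<a<1/d$. Let $m$ be the largest even integer not exceeding $\min\{k,\,1/a-d\}$. Then (A) or (B) holds. Theorem 3.1 thus identifies the limit for every smooth density and every power-law bandwidth with diverging degree.

The limits can all be different. On the unit cube take $\mu\propto\prod_{j=1}^{k/2}(x_1-t_j)^{2j}$, with distinct $t_j\in(0,1)$. The indicator of $\{x_1>t_j\}$ belongs to $V_m$ exactly when $m<2j$.

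### 4.2 The exact range of bandwidths

Let $p>d$. We call a sequence $h_N\to0$ *universal* if (6) holds in probability with $m=k$ for every $C^\infty$ density on $[0,1]^d$, every labeled set, and every choice of $\hat f_N$.

**Theorem 4.1.** *Let $p>d$ and let $\varphi$ have compact support. A sequence $h_N\to0$ is universal if and only if*
$$Nh^p\to0\qquad\text{and}\qquad Nh^d(h\log N)^k\to\infty. \tag{7}$$
*If (7) fails, a polynomial density with full support and two labels give a counterexample.*

### 4.3 The choice $p=d+1$ is universal only for $d\le4$

**Corollary 4.2.** *Let $p>d$, and let $\varphi$ either have compact support or equal $e^{-t^\beta}$ with $\beta>0$. A universal sequence exists if and only if $p\ge d+k(p)$. In that case $h=(N\log N)^{-1/p}$ is universal.*

Both results are proved in Appendix C. Since $(p-5)/2\le k<(p-1)/2$, the condition fails for all $p<2d-5$ and holds for all $p\ge2d-1$. It is not monotone in $p$: for $d=10$ it holds exactly on $[16,17]\cup[18,\infty)$.

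For $p=d+1$ the condition means $k=0$, that is, $d\le4$. For a concrete failure, take $d\ge5$, $p=d+1$, a compactly supported kernel and $\mu=12(x_1-\frac12)^2$. Put the labels $0$ and $1$ on opposite sides of $\{x_1=\frac12\}$. Every bandwidth with $Nh^d\to\infty$ and $Nh^p\to0$ satisfies (B) with $m=0$. The estimate then converges to a step function, while the solution of (2) has no jump.

### 4.4 A heavy tail restores the range $p>d$

With the kernel (4), case (C) shows that $h=N^{-a}$ is universal for every $p>d$ and every $a\in(1/p,1/d)$. The long edges contribute nothing to the limiting energy, but they prevent jumps across zeros of order at most $k$.

## 5 The price of a rough density

The pointwise theorem of [EA] holds for every bounded density. The variational statement does not, and the exponent in (3) cannot be lowered.

**Theorem 5.1.** *Let $p>d$ and $0<\alpha<p/2$. There are a $C^\alpha$ density on a cube and two labeled points with the following properties.*

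*(a) The infimum in (2) is positive.*

*(b) For every compactly supported $\varphi$, we have $\sup_N\mathbb E\,E_N(\hat f_N)\to0$ as $h\to0$.*

Thus the minimal energy misses the value of (2) for every bandwidth sequence, and also in the iterated limit of [EA].

### 5.1 Main ideas of the proof

The density lives on two trees of thin wires, which meet only along a Cantor set. Suppose that at some scale the wires fill a fraction $\theta$ of the space near them. The continuum conductance is then proportional to $\theta$. An edge needs both of its endpoints in the wires, so the graph conductance is proportional to $\theta^2$. When $\alpha<p/2$, we can choose the height of the density so that the first conductance diverges at small scales while the second vanishes. Appendix D gives the details.

## 6 Related work

The closest results are those of [EA] and [ST]. The latter builds on the variational framework of García Trillos and Slepčev [GS]. The condition $Nh^p\to0$, and its explanation through the cost of a spike, are due to [ST]. Calder [C] proved consistency for the game-theoretic $p$-Laplacian. Mercer and van Gennip [MG] established uniform Sobolev inequalities on geometric graphs at bandwidths comparable to the $\infty$-transport distance between the sample and $\mu$.

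For $p=2$, homogeneous Poisson clouds with bounded average degree were treated by Braides and Caroccia [BC] and by Armstrong and Venkatraman [AV]. Dividing space into good and bad cells, as we do in Lemma A.5, is a standard device in that literature. Those works concern supercritical clouds. Here the limit is decided in subcritical regions.

On the analytic side, Lemmas A.1 and A.2 are variants of the sublevel estimates of Kleinbock and Margulis [KM]. Smooth approximation under a Muckenhoupt condition is classical [K]. Its failure for general weights is a form of the Lavrentiev phenomenon [Z], and the idea of using fractal contact sets to produce such gaps appears in [FMM, BDS].

## 7 Conclusion and open problems

For a smooth density with zeros, the bandwidth must be small enough to retain the labels and large enough to cross the low-density regions that problem (2) crosses. For the usual kernels, the two requirements are compatible for all densities exactly when $p\ge d+k(p)$.

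We have not identified the limit when $\Lambda_m$ tends to a positive constant. We expect it to depend on subcritical crossing rates in continuum percolation. The exact range of bandwidths for the Gaussian kernel, and rates of convergence in the presence of zeros, are also not addressed here.

## A Proof of Theorem 3.1

Write $\eta=\varphi^p$. If $\varphi$ has compact support, we rescale $h$ so that the support lies in $[0,1]$. Fix $t_0>0$ with $\eta(t_0)>0$. Constants $c,C$ do not depend on $N$, and $\operatorname{avg}_B$ denotes the Lebesgue mean over $B$.

Sections A.1 and A.2 prove part (iii), Sections A.3 and A.4 prove part (i), and Section A.5 proves part (ii).

### A.1 Zeros of smooth functions

**Lemma A.1.** *Let $J$ be a compact interval, let $j\ge1$, and let $g\in C^j(J)$ satisfy $0<a\le|g^{(j)}|\le2a$. The measure $\lambda$ of $\{|g|\le\epsilon\}$ satisfies*
$$\lambda\le C_j(\epsilon/a)^{1/j},\qquad\lambda\le C_j|J|\big(\epsilon/\sup\nolimits_J|g|\big)^{1/j}.$$

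*Proof.* Suppose $\lambda>0$. The set contains $j+1$ points at mutual distances at least $\lambda/(j+1)$. The divided difference at these points gives $a\le C\epsilon\lambda^{-j}$. Lagrange interpolation at $j$ of them, with remainder, gives
$$\sup_J|g|\le C\epsilon(|J|/\lambda)^{j-1}+2a|J|^j\le C\epsilon(|J|/\lambda)^j.\qquad\square$$

Let $U=\{x\in\mathbb R^d:2\operatorname{ord}(x)+1<p\}$. This set is open, and $U\cap\Omega=D_k$.

**Lemma A.2.** *Let $K\subset U$ be compact. For all sufficiently small balls $B$ that meet $K$, and all measurable $G$,*
$$\sup_B\psi^2\cdot\big(\operatorname{avg}_B|G|\big)^p\le C\operatorname{avg}_B\big(|G|^p\psi^2\big).$$

*Proof.* By Hölder's inequality, it suffices to show that $\operatorname{avg}_B|\psi|^{-2/(p-1)}\le CS^{-2/(p-1)}$, where $S=\sup_B|\psi|$. By compactness we may work near one point $x_0$, of order $j$. The case $j=0$ is clear.

For $j\ge1$, choose a unit vector $v$ and $a>0$ such that $a\le|\partial_w^j\psi|\le2a$ near $x_0$ for all unit vectors $w$ close to $v$. Let $B$ have radius $r$, let $x^*\in\bar B$ satisfy $|\psi(x^*)|=S$, and let $T$ be a large constant. Lemma A.1 on the segment $x^*+[0,2Tr]v$ gives a point $y=x^*+tv$ with $Tr\le t\le2Tr$ and $|\psi(y)|\ge cS$.

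Every ray from $y$ that meets $B$ has direction close to $v$. Apply Lemma A.1 to its initial segment of length $(2T+2)r$, and integrate in polar coordinates about $y$. This gives
$$|B\cap\{|\psi|\le\tau S\}|\le C\tau^{1/j}|B|\qquad(\tau>0).$$
The claim follows because $2/(p-1)<1/j$. $\square$

### A.2 Approximation, and proof of part (iii)

We extend functions in $V_m$, and their gradients, by zero outside $D_m$.

**Lemma A.3.** *The functions that vanish outside a compact subset of $U$ are dense in $V_m$.*

*Proof.* Let $f\in V_m$. Suppose that $\chi_t$ are Lipschitz functions with values in $[0,1]$, that $\chi_t\to1$ on $D_0$, and that their cost $\int|\nabla\chi_t|^p\mu^2$ tends to zero. Then $\|\chi_tf-f\|\to0$. We use this three times.

First, a cutoff at radius $1/t$ costs at most $Ct^p\int\mu^2$. So we may assume that $f$ vanishes outside a compact set $K$.

Second, let $r(x)$ be the distance to the compact set $K\cap\{\operatorname{ord}=\infty\}$. Taylor's theorem gives $|\psi|\le Cr^{p/2}$ near this set. The cutoff $\min\{1,(r/t-1)_+\}$ therefore costs at most $C|\{0<r<2t\}|$, which tends to zero. So we may assume that all points of $K$ have finite order.

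Third, let $r(x)$ be the distance to the compact set $Z=K\setminus U$. The order of a point of $Z$ is an integer in $[(p-1)/2,p/2)$. Hence it equals $s$, and $s\geq1$, $2s-p\ge-1$. Locally, $Z$ lies in the zero set of a derivative of $\psi$ of order $s-1$ whose gradient does not vanish. It follows that $|\{r\le t\}|\le Ct$ and $|\psi|\le Cr^s$ near $Z$. The cutoff $\min\{1,\log_+(r/t^2)/\log(1/t)\}$ then costs at most
$$\frac{C}{\log^p(1/t)}\int_{\{t^2<r<t\}}\frac{dx}{r}\le\frac{C}{\log^{p-1}(1/t)}\to0.\qquad\square$$

**Lemma A.4.** *Let $f\in V_m$ vanish outside a compact set $K\subset U$, and put $Z=(K\cap\Omega)\setminus D_m$. There are uniformly bounded $g_t\in C_c^\infty(\mathbb R^d)$, a function $F\in L^1(\mathbb R^d)$ and a constant $C_0$ with the following properties as $t\to0$.*

*(a) For almost every $x\in D_0$, we have $g_t(x)\to f(x)$ and $\sup_{B(x,t)}|\nabla g_t-\nabla f(x)|\to0$. The first limit holds at every continuity point of $f$ in $D_0$.*

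*(b) For small $t$ and all $x\in\Omega$ with $\operatorname{dist}(x,Z)>C_0t$,*
$$\sup_{B(x,t)}\psi^2\cdot\sup_{B(x,t)}|\nabla g_t|^p\le\operatorname{avg}_{B(x,C_0t)}F .$$

*Proof.* Since $\partial\Omega$ is Lipschitz, there are finitely many $\zeta_i\in C_c^\infty$ summing to one on $K\cap\bar\Omega$, and vectors $v_i$, such that $B(x+tv_i,2t)\subset\Omega$ for small $t$ and all $x\in\Omega$ in a fixed neighborhood of $\operatorname{supp}\zeta_i$. Let $\theta$ be a standard mollifier on the unit ball, and put
$$g_t(x)=\sum_i\int(\zeta_if)(x+tv_i+tz)\,\theta(z)\,dz,\qquad C_0=2+\max_i|v_i| .$$

Let $x$ be as in (b). On $B(x,t)$, each term either vanishes or uses only values in $\Omega\setminus Z$, where $f$ is weakly differentiable. So we may differentiate under the integral. Part (a) follows from the Lebesgue differentiation theorem. Moreover,
$$\sup_{B(x,t)}|\nabla g_t|\le C\operatorname{avg}_{B(x,C_0t)}(|f|+|\nabla f|),$$
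and Lemma A.2 gives (b) with $F=C(|f|+|\nabla f|)^p\psi^2$. $\square$

If $m=k$, then $Z$ is empty. The right side of (b) converges in $L^1$, so the generalized dominated convergence theorem gives $\|g_t-f\|\to0$. Together with Lemma A.3, this proves part (iii).

### A.3 The lower bound where $\mu$ is positive

**Lemma A.5.** *If $Nh^d\to\infty$, then part (i) holds with $m=0$. If moreover $p>d$ and $Nh^p\to0$, the convergent bounded sequences in (i) satisfy $f_N(o_i)\to f(o_i)$.*

*If $Nh^d/\log N\to\infty$, all this holds almost surely along the full sequence of integers, and the last convergence is uniform over the vertices in compact subsets of $D_0$.*

*Proof.* Fix a rational $\delta\in(0,t_0/(2\sqrt d)]$ and tile $\mathbb R^d$ by cubic cells of side $\ell=\delta h$. Let $N_A$ be the number of samples in the cell $A$. The histogram $\hat\mu$, equal to $N_A/(N\ell^d)$ on $A$, converges to $\mu$ in $L^1$ almost surely. This holds for every density when $\ell\to0$ and $N\ell^d\to\infty$ [DG, Chapter 3].

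*Step 1: bad cells.* Fix rational cubes $Q\Subset Q'\Subset D_0$. A cell $A\subset Q'$ is *bad* if $N_A<N\mu(A)/2$, and *good* otherwise. Let $\mathcal C(A)$ be the face-connected cluster of bad cells containing $A$, which is empty if $A$ is not bad. The *hull* of a cluster is the complement of the infinite face-connected component of its complement.

By Chernoff's bound for their total count, $j$ given cells are all bad with probability at most $e^{-cjN\ell^d}$. There are at most $C^j$ connected sets of $j$ cells containing a given cell. Hence $\mathbb P(|\mathcal C(A)|=j)\le(Ce^{-cN\ell^d})^j$, and in probability
$$\ell^d\sum_A|\mathcal C(A)|^t\to0\quad\text{for every integer }t\ge1. \tag{8}$$

If a cell lies in the hull of a cluster of size $j$, that cluster meets a fixed coordinate ray from the cell within $j$ steps. So with probability tending to one, no labeled point lies in a hull.

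By a diagonal argument, these facts hold almost surely along a subsequence, for all $\delta,Q,Q',t$ at once. If $Nh^d/\log N\to\infty$, then almost surely there are eventually no bad cells, and no subsequence is needed. The rest of the proof is deterministic.

*Step 2: cell averages.* Let $f_N$ be bounded. Let $u$ be equal on each cell $A$ to the mean $u_A$ of $f_N$ over the samples in $A$, and to zero if there are none. Write $\nabla_zu=(u(\cdot+hz)-u)/h$. Jensen's inequality for each pair of cells gives
$$E_N(f_N)\ge\sum_{z\in\delta\mathbb Z^d}\delta^d\,\eta(|z|+\sqrt d\,\delta)\int|\nabla_zu|^p\,\hat\mu(x)\hat\mu(x+hz)\,dx. \tag{9}$$
For a good cell $A$, let $G_A$ be the maximum of $|u_A-u_{A'}|/\ell$ over the good cells $A'$ that touch $A$. Then (9) implies $\ell^d\sum_AG_A^p\le C$.

*Step 3: filling the hulls.* Two hulls are either nested, or disjoint and without a common face. By (8), their total volume and their largest diameter tend to zero.

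Let $\partial\mathcal C$ be the set of cells outside the hull of $\mathcal C$ that share a face with $\mathcal C$. For every finite face-connected $\mathcal C$, the set $\partial\mathcal C$ is connected when touching cells count as adjacent ([DP, Lemma 2.1]; see also [T]). For clusters near $Q$ it consists of good cells. So the oscillation of $u$ on $\partial\mathcal C$ is at most $\ell\sum_{A\in\partial\mathcal C}G_A$.

Define $\tilde u$ by replacing $u$, on each maximal hull, by its value at one cell of $\partial\mathcal C$. Let $S_A=1+\sum|\mathcal C(A')|$, where $A'$ ranges over the face-neighbors of $A$. For $1<q<p$, summing over face-neighbors near $Q$, we obtain
$$\ell^d\sum_{A\sim A'}\Big|\frac{\tilde u_A-\tilde u_{A'}}\ell\Big|^q\le C\ell^d\sum_AG_A^qS_A^q\le C .$$
The first inequality holds because a cluster has at most $2d|\mathcal C|$ boundary faces. The second follows from Hölder's inequality and (8).

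The multilinear interpolants of $\tilde u$ are therefore bounded in $W^{1,q}(Q)$. By Rellich's theorem and a diagonal argument, along a subsequence $u\to f$ in $L^1_{\rm loc}(D_0)$, with $f\in W^{1,q}_{\rm loc}(D_0)$. If $p>d$ we take $q>d$, and then $\tilde u\to f$ uniformly on $Q$.

The edges within cells give
$$\frac1N\sum_{A\text{ good}}\ \sum_{X_i\in A}|f_N(X_i)-u_A|^p\le Ch^p,$$
and the bad cells contain $o(N)$ samples. Since $\hat\mu\to\mu$ and $\mu(D_0)=1$, it follows that $f_N\to f$. Limits are unique, so conversely $f_N\to f$ implies $u\to f$ for every $\delta$.

*Step 4: the energy.* Fix $z\in\delta\mathbb Z^d$ and a measurable set $S\Subset Q$. We have $\nabla_z\tilde u\rightharpoonup\langle\nabla f,z\rangle$ in $L^q(S)$. The weights
$$w_N=\min\{\hat\mu\,\hat\mu(\cdot+hz),\,\mu^2\}\,\mathbf 1\{\nabla_zu=\nabla_z\tilde u\}$$
are bounded and tend to $\mu^2$ in measure on $S$. Hence $w_N^{1/p}\nabla_z\tilde u\rightharpoonup\mu^{2/p}\langle\nabla f,z\rangle$ in $L^1(S)$. By lower semicontinuity, the part of the integral in (9) over $S$ has lower limit at least $\int_S|\langle\nabla f,z\rangle|^p\mu^2$.

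Sum over disjoint sets $S$ exhausting $D_0$, then over $z$, and let $\delta\to0$. Fatou's lemma gives $I_p(f)\le\liminf E_N(f_N)$.

*Step 5: point values.* Every vertex $x$ in a good cell $A$ satisfies
$$|f_N(x)-u_A|^p\le\frac{J_p(f_N)}{\eta(t_0)N_A}\le CNh^p .$$
Outside the hulls $u=\tilde u$, which converges uniformly when $p>d$. This proves the remaining claims. $\square$

### A.4 Crossing the zeros

Part (i) follows from Lemma A.5 and the next lemma.

**Lemma A.6.** *Let $2\le m\le k$, and assume either $\Lambda_m\to\infty$ or (C). Almost surely, every limit $f$ of a bounded sequence is of class $W^{1,1}$ near each point of $D_m\setminus D_0$.*

*Proof.* Let $x_0\in D_m\setminus D_0$ have order $j$. There is a basis of unit vectors $v$ with $\partial_v^j\psi(x_0)\ne0$. For each such $v$, take a small cube $R\Subset\Omega$ centered at $x_0$, with an edge parallel to $v$, on whose closure $a\le|\partial_v^j\psi|\le2a$ for some $a>0$. Countably many points $x_0$ suffice, so it is enough to prove that $\partial_vf\in L^1(R)$ for one such cube.

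By Lemma A.1, every line $\mathcal L$ parallel to $v$ satisfies
$$|\mathcal L\cap R\cap\{\psi\le t\}|\le Ct^{1/m}\qquad(t>0). \tag{10}$$
Also, $\psi$ is Lipschitz on $R$, since $p>5$.

*Step 1: two scales.* Let $\ell=t_0h/(2\sqrt d)$. Fix $0<\epsilon\le1/(4(d+m))$ such that $N\ell^d\ge N^{2\epsilon}$ eventually. Put $\rho=\ell\lceil N^{-\epsilon}/\ell\rceil$, which tends to zero.

Tile space by *blocks* of side $\rho$ aligned with $R$, keep those contained in $R$, and divide them into *cells* of side $\ell$. A *column* is a maximal row of blocks in the direction $v$, and a *tube* is a maximal row of cells in that direction.

Adjacent cells have comparable $\mu$-mass, and so do adjacent blocks. Indeed, Lemma A.2 with $G=\mathbf 1_A$ gives $\sup_B|\psi|\le C\operatorname{avg}_A\psi$ whenever the ball $B$ contains the cube $A$ and has comparable size.

We use only the first $M_N$ samples, where $M_N$ is an independent Poisson variable with mean $N/2$. Almost surely $M_N\le N$ eventually. The cell counts $N_A$ are now independent Poisson variables with means $\lambda_A=N\mu(A)/2>0$. Call $A$ *good* if $N_A\ge\lambda_A/2$. Chernoff's bound gives
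$$\mathbb P(A\text{ is good})\ge1-e^{-\lambda_A/8}. \tag{11}$$

Let $u_A$ and $u_B$ be the means of $f_N$ over these samples in a cell $A$ and a block $B$. Let $u$ be the function equal to $u_A$ on $A$. On a good cell $A$, let $G$ be the maximum of $|u_A-u_{A'}|/\ell$ over its good face-neighbors. Set $G=0$ if there are none, and on all other cells.

Jensen's inequality gives $\int G^p\bar\mu^2\le C$, where $\bar\mu$ is the cellwise mean of $\mu$. By (10), $\mu^{-\gamma}$ is integrable on $R$ for $0<\gamma<1/m$. On each cell, $\int\bar\mu^{-\gamma}\le\int\mu^{-\gamma}$. Since
$$\kappa:=\frac1m-\frac2{p-1}>0,$$
Hölder's inequality shows that $G$ is bounded in $L^q(R)$ for some $q>1$.

Call a block *high* if $\psi\ge\rho$ on it, and *low* otherwise. The union $S_N$ of the low blocks and their neighbors lies in $\{\psi\le C\rho\}$. So (10) and Hölder's inequality give
$$\int_{S_N}\mu^{-2/(p-1)}\le C\rho^\kappa,\qquad\int_{S_N}G\le C\rho^{\kappa(1-1/p)}. \tag{12}$$

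*Step 2: high blocks.* On a high block, $\sup\psi\le C\inf\psi$ and $\lambda_A\ge cN^\epsilon$. There are at most $CN$ cells. So almost surely, eventually, $\lambda_A/2\le N_A\le2\lambda_A$ for all cells of all high blocks.

For a high block $B$, the mean $u_B$ is therefore an average of the $u_A$ with weights at most $C(\ell/\rho)^d$. The discrete $L^1$ Poincaré inequality on a box gives
$$\int_B|u-u_B|\le C\rho\int_BG,\qquad\rho^{d-1}|u_B-u_{B'}|\le C\int_{B\cup B'}G, \tag{13}$$
where in the second bound $B'=B+\rho v$ is also high.

Put $b_B=u_B$ for high blocks. In Step 3 we define uniformly bounded values $b_B$ for low blocks such that
$$\Sigma_N:=\sum_{B\text{ or }B+\rho v\text{ low}}\rho^{d-1}|b_B-b_{B+\rho v}|\to0. \tag{14}$$

*Step 3a: low blocks when $\Lambda_m\to\infty$.* Call a tube *open* if all its cells are good. Put
$$L=(N\ell^{d+m})^{-1/m}=o(\log N).$$
Consider the $i$ cells of least mass in a tube. They meet each line along the tube in a set of length $i\ell$. By (10), $\psi\ge c(i\ell)^m$ on at least half of that set. So the $i$-th smallest $\lambda_A$ in the tube is at least $c(i/L)^m$. By (11), independence and monotonicity,
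$$\log\mathbb P(\text{the tube is open})\ge\sum_{i\ge1}\log\big(1-e^{-c(i/L)^m}\big)\ge L\int_0^\infty\log\big(1-e^{-ct^m}\big)\,dt=-CL .$$

We claim that almost surely, eventually, at least a fraction $\pi_N=\rho^{o(1)}$ of the tubes in every column are open. There are two cases.

- If $N\ell^{d+m}\ge\sqrt N$, then every $\lambda_A\ge c\sqrt N$. All tubes are open, outside an event of summable probability, and we take $\pi_N=1$.
- Otherwise $\ell\le N^{-2\epsilon}$ and $\rho\le2N^{-\epsilon}$. Each column has $(\rho/\ell)^{d-1}\ge N^\epsilon$ independent tubes. We take $\pi_N=e^{-CL}/2=N^{-o(1)}$. By Chernoff's bound, the failure probability is at most $CN\exp(-N^{\epsilon-o(1)})$.

Let $b'_B$ be the mean of $u_A$ over the cells of $B$ that lie in open tubes, and put $b_B=b'_B$ for low blocks. Summing differences along open tubes gives, for any consecutive blocks $B,B'$,
$$\rho^{d-1}|b'_B-b'_{B'}|\le\pi_N^{-1}\int_{B\cup B'}G .$$
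For a high block, the first bound in (13) gives $\rho^{d-1}|b'_B-u_B|\le C\pi_N^{-1}\int_BG$. Hence, by (12),
$$\Sigma_N\le C\pi_N^{-1}\int_{S_N}G\le C\pi_N^{-1}\rho^{\kappa(1-1/p)}\to0 .$$

*Step 3b: low blocks in case (C).* By (10), each block has expected count at least $cN\rho^{d+m}\ge cN^{3/4}$. Almost surely, eventually, every block has at least half its expected count. Put $b_B=u_B$ for all blocks.

Let $\tau_N=(\rho/h)^{d+p}\eta(2\sqrt d\,\rho/h)$. Jensen's inequality for the edges between consecutive blocks gives
$$\sum_B\rho^d\,(\operatorname{avg}_B\mu)^2\,\Big|\frac{u_B-u_{B+\rho v}}\rho\Big|^p\le\frac C{\tau_N}.$$
If $\ell\ge N^{-\epsilon}$, then $\rho=\ell$ and $\tau_N$ is a positive constant. Otherwise $\rho\le2N^{-\epsilon}$ and $c\le\rho/h\le N$, so the heavy tail gives $\tau_N\ge N^{-o(1)}$. In both cases, Hölder's inequality and (12) give
$$\Sigma_N\le C\tau_N^{-1/p}\rho^{\kappa(1-1/p)}\to0 .$$

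*Step 4: passing to the limit.* Let $b$ equal $b_B$ on $B$. The blocks that meet a fixed compact set $K\subset R\cap D_0$ are eventually high, and each contains at least $c_KN\rho^d$ of the samples used. Hence, for bounded continuous $g$,
$$\limsup\int_K|b-g|\le C_K\lim\frac1N\sum_i|f_N(X_i)-g(X_i)|=C_K\int|f-g|\,\mu .$$
Letting $g\to f$ in $L^1(\mu)$ shows that $b\to f$ in $L^1(K)$. Since $b$ is bounded and $R\setminus D_0$ is null, $b\to f$ in $L^1_{\rm loc}(R)$.

By (13) and (14), the difference quotient $(b(\cdot+\rho v)-b)/\rho$ is the sum of a function bounded in $L^q$ and a function tending to zero in $L^1$. Its distributional limit $\partial_vf$ therefore belongs to $L^q(R)$. $\square$

### A.5 Proof of part (ii)

We also show that, when $p>d$, the sequence in (ii) can be chosen so that
$$f_N(o_i)\to f(o_i)\quad\text{in probability.} \tag{15}$$
By Morrey's inequality, the values $f(o_i)$ are continuous for the norm $\|\cdot\|$. A diagonal argument therefore reduces both claims to a dense set of functions $f$.

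**Lemma A.7.** *If $g\in C^1_c(\mathbb R^d)$ and $Nh^d\to\infty$, then $E_N(g)\to I_p(g)$ in probability. The convergence is almost sure if $Nh^d/\log N\to\infty$. The edges at labeled points contribute $O(1/(Nh^d))$.*

*Proof.* The function $t^p\eta(t)$ is bounded, because $\eta$ is bounded and monotone and $C_p<\infty$. Hence
$$H(x,x'):=h^{-d-p}\eta(|x-x'|/h)\,|g(x)-g(x')|^p\le Ch^{-d},$$
which gives the last claim. Substitute $x'=x+hz$. Dominated convergence and continuity of translations in $L^2$ give $\mathbb EH(X_1,X_2)\to I_p(g)$. In particular, the variance of $H(X_1,X_2)$ is at most $Ch^{-d}$.

Bernstein's inequality applies to a $U$-statistic of order two as it does to a mean of $\lfloor N/2\rfloor$ independent terms [H, Section 5]. So a deviation of size $t\le1$ has probability at most $2\exp(-cNh^dt^2)$. $\square$

In cases (A) and (C) we have $V_m=V_k$, so part (iii) and Lemma A.7 prove (ii) and (15). For case (B) we use a standard path count.

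**Lemma A.8.** *Suppose that $Nh^d\,|B(0,1)|\sup_S\mu\le e^{-10}$. With probability at least $1-1/N$, there is no path of $\lceil\frac15\log N\rceil$ steps, each of length at most $h$, through distinct samples in $S$.*

*Proof.* The expected number of such paths with $j$ steps is at most $Ne^{-10j}$. $\square$

Assume (B). By Lemma A.3, we may take $f$, $Z$ and $g_t$ as in Lemma A.4. Put $W=h\log N$, which tends to zero, and $S=\{\operatorname{dist}(\cdot,Z)\le W\}$.

The set $Z$ is bounded, its points have order at least $m+2$, and $m+2\le k\le s$. Taylor's theorem gives $\mu\le CW^{m+2}$ on $S$. Hence $\mu(S)\to0$ and $Nh^d\sup_S\mu\le C\Lambda_{m+2}\to0$. Eventually $S$ contains no labeled point. By Lemma A.8, with probability tending to one, every component of the graph that meets $\{\operatorname{dist}(\cdot,Z)\le W/2\}$ is contained in $S$.

Set $f_N=0$ on these components, and $f_N=g_h$ on all others. Lemma A.4(a) gives (15) and $\frac1N\sum_i|f_N(X_i)-f(X_i)|\to0$ in probability. Moreover $E_N(f_N)\le Y_N$, where $Y_N$ is the part of $E_N(g_h)$ coming from pairs of vertices both at distance more than $W/2$ from $Z$.

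By Lemma A.4(b), $|\nabla g_h|^p\le Ch^{-d}$ on $B(o_i,h)$. So the edges at labeled points contribute $O(1/(Nh^d))$ to $\mathbb EY_N$. The other edges contribute at most $\int e_h$, where
$$e_h(x)=\mathbf 1\{\operatorname{dist}(x,Z)>W/2\}\,\mu(x)\int\eta(|z|)\Big|\frac{g_h(x+hz)-g_h(x)}h\Big|^p\mu(x+hz)\,dz .$$
Since $W/h\to\infty$, Lemma A.4(b) gives $e_h(x)\le C\operatorname{avg}_{B(x,C_0h)}F$. Lemma A.4(a), at Lebesgue points of $\mu$, gives $e_h\to C_p|\nabla f|^p\mu^2$ almost everywhere. By generalized dominated convergence, $\limsup\mathbb EY_N\le I_p(f)$.

The empirical law of $(X_i,f(X_i))$ converges weakly almost surely. So every subsequence has a further subsequence along which $f_N\to f$ almost surely, and part (i) gives
$$Y_N\ge E_N(f_N)\ge I_p(f)-o_{\mathbb P}(1).$$
Thus $\mathbb E(I_p(f)-Y_N)_+\to0$. The bound on $\mathbb EY_N$ then forces $\mathbb E|Y_N-I_p(f)|\to0$. Hence $E_N(f_N)\to I_p(f)$ in probability, which completes the proof of Theorem 3.1. $\square$

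## B Proof of Theorem 3.2

Let $I^\star$ be the infimum in (5), and choose $\beta_i\in C_c^\infty(D_0)$ with $\beta_i(o_j)=\delta_{ij}$. Let $f$ be feasible for (5), and take $f_N$ from part (ii), satisfying (15). The function
$$f_N+\sum_i\big(y_i-f_N(o_i)\big)\beta_i$$
is feasible for (1). Since $E_N^{1/p}$ is a seminorm, Lemma A.7 shows that its energy tends to $I_p(f)$. Hence $E_N(\hat f_N)\le I^\star+o_{\mathbb P}(1)$.

Given any subsequence, pass to a further one along which this bound and Lemmas A.5 and A.6 hold almost surely. Then $\hat f_N$ is bounded. Each of its limit points $f$ lies in $V_m$, satisfies $f(o_i)=y_i$, and obeys
$$I_p(f)\le\liminf E_N(\hat f_N)\le\limsup E_N(\hat f_N)\le I^\star$$
along the corresponding subsequence. So $f$ solves (5), and the energies converge.

By strict convexity, two solutions of (5) have the same gradient almost everywhere on $D_m$. They therefore agree on $D^O_m$. Taking $g=f$ in the definition of convergence gives (6).

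Suppose now that $Nh^d/\log N\to\infty$. Uniform convergence follows from Lemma A.5. In cases (A) and (C), part (iii) shows that smooth feasible functions approach $I^\star$. Lemma A.7 then gives $\limsup E_N(\hat f_N)\le I^\star$ almost surely, and the argument applies along the full sequence. $\square$

## C Proofs of Theorem 4.1 and Corollary 4.2

For every kernel, (7) is sufficient by Theorem 3.2 in case (A) with $m=k$.

**Necessity of $Nh^p\to0$, for every kernel.** Suppose that $Nh^p\ge c>0$ along a subsequence. Then $Nh^d\to\infty$ along it. Take $\mu$ uniform, $y_1=0$ and $y_2=1$, so that $I^\star=I_p(f_k^\star)>0$. If (6) holds, Lemma A.5 gives $E_N(\hat f_N)\ge I^\star-o_{\mathbb P}(1)$.

Choose a feasible $g\in C_c^\infty$ with $I_p(g)\le I^\star+\epsilon$. For $0<t<1$, the function $(1-t)g+t\mathbf 1_{\{o_2\}}$ is feasible for (1). By Chebyshev's inequality, $\sum_j\eta(|X_j-o_2|/h)\le CNh^d$ with probability tending to one, and then $E_N(\mathbf 1_{\{o_2\}})\le C$. Treating the edges at labeled points separately and using Lemma A.7, we find
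$$E_N(\hat f_N)\le(1-t)^p(I^\star+\epsilon)+Ct^p+o_{\mathbb P}(1),$$
with $C$ independent of $g$ and $t$. Choosing $t$ small and then $\epsilon$ small gives a contradiction.

**Necessity of $\Lambda_k\to\infty$, for compactly supported kernels.** Suppose that $\Lambda_k\le M$ along a subsequence. Then $W=h\log N\to0$ along it. With $t=x_1-\frac12$, take
$$\mu(x)=\epsilon t^k+c_\epsilon t^{k+2}, \tag{16}$$
where $\epsilon>0$ is small and $c_\epsilon>0$ normalizes the mass. Then $D_k=(0,1)^d$. Put the label $0$ at a point with $t<0$ and the label $1$ at a point with $t>0$.

On $S=\{|t|\le W\}$ we eventually have $Nh^d\mu\le2\epsilon M$, so Lemma A.8 applies if $\epsilon$ is small. With probability tending to one, no component meets both $\{t<-W\}$ and $\{t>W\}$. The indicator of the components that meet $\{t>W\}$ then solves (1) with zero energy. It converges to $\mathbf 1\{t>0\}$, which is not in $V_k$. So (6) fails, and Theorem 4.1 is proved. $\square$

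**Proof of Corollary 4.2.** Let $h=(N\log N)^{-1/p}$, so that $Nh^p\to0$. If $p>d+k$, then $\Lambda_k\to\infty$. If $p=d+k$, then $k\ge2$ and $\Lambda_k=(\log N)^{k-1}\to\infty$. In both cases $h$ is universal.

Now let $p<d+k$ and suppose that $h$ is universal. Then $Nh^p\to0$, so eventually $h\le h':=N^{-1/p}$, and $\Lambda_k\to0$. For compactly supported kernels this contradicts Theorem 4.1.

For $\varphi(t)=e^{-t^\beta}$, let $r=N^{-a}$ with $1/(d+k)<a<1/p$. Apply the construction for (16) to the graph that joins points within distance $r$. With probability tending to one, it gives a feasible $\{0,1\}$-valued function that is constant across all pairs within distance $r$. Hence $J_p(\hat f_N)\le(N+2)^2\eta(r/h)$.

Let $E'_N$ be the energy with kernel $\mathbf 1_{[0,1]}$ and bandwidth $h'$. Then
$$E'_N(\hat f_N)\le\frac{C}{(h')^{d+p}}\,\frac{\eta(r/h)}{\eta(h'/h)}\le CN^2\exp\big(-p((r/h')^\beta-1)\big)\to0 .$$
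Since $N(h')^d\to\infty$, Lemma A.5 and (6) give $I_p(f_k^\star)=0$. This is impossible, because $D_k$ is connected and the labels differ. $\square$

## D Proof of Theorem 5.1

**Two trees.** Let $M$ be a large integer, and put $b=2M+3$ and $\lambda=1/b$. In the unit square define two disjoint connected combs:
$$\Gamma^0=\lambda\Big(\{0\}\times[0,b]\ \cup\ [0,b-1]\times\{b\}\ \cup\ \bigcup_{i=1}^M\{2i\}\times[1,b]\Big),$$
$$\Gamma^1=\lambda\Big(\{b\}\times[0,b]\ \cup\ [1,b]\times\{0\}\ \cup\ \bigcup_{i=1}^M\{2i+1\}\times[0,b-1]\Big).$$
Consider the $M^2$ maps $x\mapsto\lambda(x+(2i,2j))$, $1\le i,j\le M$. Each sends the unit square to a square that meets $\Gamma^0$ exactly in its left side and $\Gamma^1$ exactly in its right side.

For a word $\omega$ of length $\nu$, let $T_\omega$ be the corresponding composition of these maps. We call $T_\omega[0,1]^2$ a square of generation $\nu$. For $e\in\{0,1\}$ put $\Gamma_\nu^e=\bigcup_{|\omega|=\nu}T_\omega\Gamma^e$. Then
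$$\operatorname{dist}(\Gamma_\nu^e,\Gamma^{1-e}_{\nu'})\ge\lambda^{\nu+2}\qquad(\nu'\ge\nu). \tag{17}$$
Indeed, for $\nu'\le\nu+1$ the two sets are disjoint unions of edges of the grid with mesh $\lambda^{\nu+2}$. For $\nu'\ge\nu+2$, the second set lies at depth at least $2\lambda^{\nu+2}$ inside the squares of generation $\nu+1$, whose interiors the first set avoids.

**The density.** Define $D$ by $M^2=\lambda^{-D}$, so that $D<2$ and $D\to2$ as $M\to\infty$. Choose $M$ large and $\epsilon>0$ small so that
$$a:=\tfrac12\big(p-2+D-\tfrac32\epsilon\big)>(1+\epsilon)\alpha .$$
Put $w_\nu=\lambda^{(1+\epsilon)\nu+2}/8$. By mollification, choose smooth $\chi^e_\nu:\mathbb R^2\to[0,1]$ that equal one within distance $w_\nu$ of $\Gamma_\nu^e$, vanish beyond distance $2w_\nu$, and satisfy $\|\chi_\nu^e\|_{C^\alpha}\le Cw_\nu^{-\alpha}$. The series $\psi^e=\sum_{\nu\ge0}\lambda^{a\nu}\chi_\nu^e$ converges in $C^\alpha$.

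On $\Omega=(-1,2)^d$, let $\mu(x)$ be proportional to $(\psi^0+\psi^1)(x_1,x_2)$. Fix points $q^e\in\Gamma^e$, and give the label $e$ to $(q^e,0,\dots,0)$.

**Proof of (b).** By (17), the supports of $\chi^0_\nu$ and $\chi^1_{\nu'}$ are at distance at least $\frac12\lambda^{\min(\nu,\nu')+2}$. So $g=\mathbf 1\{\psi^1>0\}$ is feasible, and for small $h$ no edge at a labeled point contributes to its energy. Integrating out the last $d-2$ coordinates gives
$$\mathbb E\,E_N(g)\le Ch^{-2-p}\iint_{x,x'\in\mathbb R^2,\ |x-x'|\le h}\psi^0(x)\psi^1(x')\,dx\,dx' .$$

Only generations $\nu,\nu'\ge\nu_0$ contribute, where $\nu_0$ is the least integer with $\lambda^{\nu_0+2}\le2h$. These generations are dominated by a sum of $\lambda^{-D\nu_0}\le Ch^{-D}$ pieces, one within distance $\lambda^{\nu_0}$ of each square of generation $\nu_0$. Each piece has integral at most
$$C\sum_{\nu\ge\nu_0}\lambda^{-D(\nu-\nu_0)}\lambda^{a\nu}\lambda^\nu w_\nu\le Ch^{a+2+\epsilon},$$
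and lies within distance $h$ of boundedly many others. Therefore, uniformly in $N$,
$$\mathbb E\,E_N(\hat f_N)\le\mathbb E\,E_N(g)\le Ch^{-2-p-D+2(a+2+\epsilon)}=Ch^{\epsilon/2}.$$

**Proof of (a).** First let $g$ be a $C^1$ function on $(-1,2)^2$, and put $\mathcal I=\int|\nabla g|^p(\psi^0+\psi^1)^2$. For $|\omega|=\nu$, let $g^e_\omega$ be the mean of $g$ over the disc of radius $w_\nu$ centered at $T_\omega q^e$. Let $\bar g_\nu^e$ be the average of $g^e_\omega$ over all words of length $\nu$.

Let $\omega'$ be a child of $\omega$. The centers $T_\omega q^e$ and $T_{\omega'}q^e$ are joined by a path in $T_\omega\Gamma^e\cup T_{\omega'}\Gamma^e$ with boundedly many segments. Shrink the first disc to radius $w_{\nu+1}$, and then slide it along this path. Poincaré's inequality and the fundamental theorem of calculus give
$$|g_\omega^e-g_{\omega'}^e|\le Cw_\nu^{-1}\int_{P_{\omega'}}|\nabla g|,$$
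where $P_{\omega'}$ is the region covered by these discs.

For fixed $\nu$ these regions have bounded overlap. Their total area is at most $C\lambda^{(1-D)\nu}w_\nu$, and $\psi^e\ge\lambda^{a(\nu+1)}$ on them. Averaging over $\omega'$ and applying Hölder's inequality, we obtain
$$|\bar g_\nu^e-\bar g^e_{\nu+1}|\le C\lambda^{D\nu}w_\nu^{-1}\big(\lambda^{(1-D)\nu}w_\nu\big)^{1-1/p}\lambda^{-2a\nu/p}\,\mathcal I^{1/p}\le C\lambda^{\epsilon\nu/(2p)}\,\mathcal I^{1/p}.$$
These bounds are summable, and $\bar g^0_\nu-\bar g_\nu^1\to0$ by uniform continuity on compact sets. Hence $|\bar g_0^0-\bar g_0^1|^p\le C\mathcal I$.

Now let $g$ be feasible for (2). Apply the last inequality to each planar slice and integrate over the remaining coordinates. The means of $g$ over the two cylinders $B(q^e,w_0)\times(-1,2)^{d-2}$ then differ by at most $CI_p(g)^{1/p}$. On these cylinders $\mu\ge c$. Since $p>d$, Morrey's inequality shows that each mean is within $CI_p(g)^{1/p}$ of its label $e$. Therefore $1\le CI_p(g)^{1/p}$, with $C$ independent of $g$. $\square$
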